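# SHORT PROOFS OF TARGET COVERAGE UNDER INITIALIZATION TRANSFER AND POOLING

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Data from a source population can either start a nonconvex target fit or be pooled into its criterion. A recent paper shows that these two uses have different confidence coverage in noisy phase retrieval. Pooling can lose coverage with a vanishing source fraction, whereas a checked target fit has nominal coverage from arbitrary starts. We give one short proof of both statements. It follows the gradient along the updates and expands the reported estimate directly. It needs no exact empirical stationary point, no explicit curvature region, no quantitative landscape inequality and no formula for the pooled population minimizer. The algorithms, moment conditions and conclusions are unchanged, and a restriction on the distance between the signals is removed. We also prove the paper's general local theorem from the same gradient lemma.

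## 1 INTRODUCTION

A nonconvex estimator is usually the last iterate of an algorithm, so inference must account for where the algorithm starts and when it stops. Anonymous (2026), called the original paper below, studies this problem when a related source sample is available. Its Theorem 1 describes gradient descent near a target parameter. Its Theorems 3 and 4 build on that description to compare two procedures for phase retrieval. Pooling a source sample of square-root size gives a shifted normal limit. Using the source only for starting values, with a check and a possible restart, gives a centered one. We regard this coverage comparison as the main result and ask how little is needed to prove it.

Each of our tools has precedents. Roots of smooth estimating equations can be constructed by fixed-point iteration (Yuan and Jennrich, 1998; Kuchibhotla, 2018). Geometric decay of a residual bounds the length of a gradient path and keeps it near its start (Polyak, 1963; Oymak and Soltanolkotabi, 2019). Expanding an approximate root directly is classical (Huber, 1967; van der Vaart, 1998, Chapter 5). Li, Ruan and Zhang (2026) do so for phase retrieval with absolute loss, and Huang and Gu (2026) for gradient descent in factor models. The stationary points of the population phase-retrieval loss are known (Sun, Qu and Wright, 2018; Li, Tang and Wakin, 2019). For the coverage comparison itself, the original proofs are the only ones we know.

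We simplify those proofs in three ways. First, we bypass the exact empirical stationary point. The original argument constructs it, proves contraction toward it, converts distance into gradient size to justify stopping, and converts back to transfer the limit. Both the stopping rule and the expansion involve only the gradient, and the gradient contracts by itself. Second, one limit-point lemma handles every accepted fit and the pooled population minimizer. It replaces three separate population calculations. Third, the pooled fit eventually passes the same check as the target fit, so the two theorems have one proof.

Section 2 states the gradient lemma, Section 3 the local theorem, and Section 4 the coverage theorem. Complete proofs are in the Supplementary Materials and invoke no result of the original paper.

## 2 Gradient Updates and Averaged Curvature

We write $\|\cdot\|$ for the Euclidean norm or the operator norm, $I$ for the identity on $\mathbb R^p$, $\preceq$ for the semidefinite order, and $\Rightarrow$ for convergence in distribution. Balls are closed. If $f$ is twice continuously differentiable on a ball containing $x$ and $y$, then

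$$\nabla f(x)-\nabla f(y)=A_f(x,y)(x-y),\qquad A_f(x,y)=\int_0^1\nabla^2f\{y+s(x-y)\}\,ds. \tag{1}$$

The average $A_f$ inherits any eigenvalue bounds on the Hessian. Lemma 1 comes from applying (1) to consecutive iterates.

**Lemma 1.** *Let $0<\mu\le\Lambda$ and $\gamma=\|\nabla f(u_0)\|$. Suppose that $f$ is twice continuously differentiable with $\mu I\preceq\nabla^2f\preceq\Lambda I$ on the ball of radius $\gamma/\mu$ about $u_0$. Then the iterates $u_{t+1}=u_t-\nabla f(u_t)/\Lambda$ remain in this ball, satisfy*

$$\|\nabla f(u_t)\|\le(1-\mu/\Lambda)^t\gamma,$$

*and converge to a stationary point.*

The existence statement in Lemma 1 is a case of Kuchibhotla (2018, Theorem 2.1). For coverage we use only the other two statements. When the start is consistent the ball shrinks to a point, so only the population Hessian at that point matters.

## 3 Local Target Equivalence

Let $f$ and $f_n$ be the population and sample target criteria. Let $\theta$ be the target parameter and $\mathbb B_s$ the ball of radius $s$ about it. Put $H=\nabla^2f(\theta)$ and $S_n=\nabla f_n(\theta)$. Condition 1 collects the assumptions of the original Theorem 1.

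**Condition 1** (Local curvature and sampling error). *For some $0<r<R$, the function $f$, and almost surely $f_n$, is twice continuously differentiable on $\mathbb B_R$, and $\nabla f(\theta)=0$. For constants $0<m\le L$ and $M$,*

$$mI\preceq\nabla^2f(x)\preceq LI,\qquad\|\nabla^2f(x)-H\|\le M\|x-\theta\|,\qquad x\in\mathbb B_R.$$

*With probability at least $1-\eta_n$,*

$$\|S_n\|\le\tau_n,\qquad\sup_{\mathbb B_R}\|\nabla^2f_n-\nabla^2f\|\le\Delta_n, \tag{2}$$

*where $\Delta_n\le m/2$ and $r+4\tau_n/m\le R$.*

Set $m_n=m-\Delta_n$ and $L_n=L+\Delta_n$. For $0<\alpha<2/L_n$, put $\kappa_n=\max\{|1-\alpha m_n|,|1-\alpha L_n|\}<1$. Let $\theta^t(u)$ be the result of $t$ gradient updates on $f_n$ with step $\alpha$ and start $u$.

**Theorem 1.** *Assume Condition 1. On the event (2), $f_n$ has exactly one stationary point $\widehat\theta$ in $\mathbb B_R$, and $\|\widehat\theta-\theta\|\le2\|S_n\|/m$. For all $u\in\mathbb B_r$ and $t\ge0$,*

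$$\theta^t(u)\in\mathbb B_R,\qquad\|\theta^t(u)-\widehat\theta\|\le\kappa_n^t\|u-\widehat\theta\|,$$

$$\|\theta^t(u)-\theta+H^{-1}S_n\|\le\frac{2\Delta_n}{m^2}\|S_n\|+\frac{2M}{m^3}\|S_n\|^2+\kappa_n^t\Big(r+\frac2m\|S_n\|\Big).$$

This is the original Theorem 1 with $C=\max\{1,2/m^2,2M/m^3\}$. Lemma 1 gives the stationary point and its error bound together. It takes the place of a minimization over the ball, a boundary argument and a strong convexity estimate. Our coverage proof does not use Theorem 1.

## 4 Coverage in Phase Retrieval

### 4.1 Model and estimates

Fix $p$ and unit vectors $\theta_{\mathsf T}=\theta$ and $\theta_{\mathsf S}$. Study $j\in\{\mathsf T,\mathsf S\}$ consists of independent copies of

$$Y=(X^\top\theta_j)^2+\varepsilon_j,\qquad X\sim\mathsf N(0,I),$$

where $\varepsilon_j$ is centered and independent of $X$. The two studies are independent. One observation has loss $\ell(u)=\{(X^\top u)^2-Y\}^2/4$ and score $g(u)=\{(X^\top u)^2-Y\}(X^\top u)X$.

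Let $F_N$ be the average loss over $n$ target and $n_{\mathsf S}$ source observations, with $N=n+n_{\mathsf S}$ and $w=n_{\mathsf S}/N$. Here $n_{\mathsf S}$ counts only the source observations that enter the criterion, so $n_{\mathsf S}=0$ for initialization transfer.

A *fit* is obtained by iterating $u_{t+1}=u_t-\nabla F_N(u_t)/8$ until $\|\nabla F_N(u_t)\|\le e_N$ or $t=t_N$, where

$$e_N=\frac1{N\log(N+1)},\qquad t_N=\big\lceil64\log(N+1)+\{\log(N+1)\}^2\big\rceil.$$

The *spectral fit* starts at $u_0=\max(\overline Y,0)^{1/2}v$. Here $\overline Y$ is the mean of the $N$ responses, and $v$ is a unit leading eigenvector of $\widehat M=N^{-1}\sum_iY_iX_iX_i^\top$. A point $u$ *passes the check* if

$$\|u\|\le2,\qquad\|\nabla F_N(u)\|\le e_N,\qquad\nabla^2F_N(u)\succeq I/2. \tag{3}$$

Each of the two procedures gives an estimate $\widehat u$ and a covariance estimate $\widehat V$.

*Pooling.* The estimate is the spectral fit, and no check is performed. Its covariance estimate is $\widehat V=\widehat H^{-1}\widehat\Sigma\widehat H^{-1}$, where $\widehat H=\nabla^2F_N(\widehat u)$ and

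$$\widehat\Sigma=\frac1N\sum_{j}\sum_i\{g_{j,i}(\widehat u)-\overline g_j(\widehat u)\}\{g_{j,i}(\widehat u)-\overline g_j(\widehat u)\}^\top.$$

In this formula $g_{j,i}$ is the score of observation $i$ in study $j$, and $\overline g_j$ is the study average.

*Checked initialization.* Take $n_{\mathsf S}=0$ and compute fits from a finite list of starts. Select any fit that passes (3). If there is none, use the spectral fit when it passes, and zero otherwise. The list and the selection may depend measurably on all data. The covariance estimate is $\widehat V=\widehat\nu^2(2I+4\widehat u\widehat u^\top)^{-1}/2$, where $\widehat\nu^2=4F_N(\widehat u)$ is the mean squared residual.

For $0<\beta<1$, both procedures report

$$\mathcal C=\Big\{x:N\min_{s=\pm1}(x-s\widehat u)^\top\widehat V^{-1}(x-s\widehat u)\le\chi^2_{p,1-\beta}\Big\}.$$

Pooling reports the empty set if $\widehat V$ is undefined or singular. Checked initialization reports $\mathbb R^p$ if no fit passes or $\widehat\nu^2=0$.

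### 4.2 Limiting distribution and coverage

The Gaussian identity $\mathbb E\{(X^\top u)^2XX^\top\}=\|u\|^2I+2uu^\top$ gives the population criteria and their derivatives:

$$Q_j(u)=\mathbb E_j\{\ell(u)-Y^2/4\}=\tfrac34\|u\|^4-\tfrac12\|u\|^2-(u^\top\theta_j)^2,$$

$$\nabla Q_j(u)=(3\|u\|^2-1)u-2(u^\top\theta_j)\theta_j,\qquad\nabla^2Q_j(u)=(3\|u\|^2-1)I+6uu^\top-2\theta_j\theta_j^\top. \tag{4}$$

With $\nu^2=\mathbb E\varepsilon_{\mathsf T}^2$, define

$$H=\nabla^2Q_{\mathsf T}(\theta)=2I+4\theta\theta^\top,\qquad b=-H^{-1}\nabla Q_{\mathsf S}(\theta),\qquad V=\nu^2H^{-1}/2.$$

Let $\theta_w$ be any minimizer of the even, coercive function $Q_w=(1-w)Q_{\mathsf T}+wQ_{\mathsf S}$ with $\theta_w^\top\theta\ge0$. Choose $\widetilde u\in\{\widehat u,-\widehat u\}$ with $\widetilde u^\top\theta\ge0$. Write $G_{p,\lambda}$ for the chi-square distribution function with $p$ degrees of freedom and noncentrality $\lambda$. Theorem 2 is the main result.

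**Theorem 2.** *Let $0<\nu^2<\infty$ and $n\to\infty$.*

*(a) For pooling, assume $\mathbb E|\varepsilon_{\mathsf S}|<\infty$, $n_{\mathsf S}\to\infty$ and $n_{\mathsf S}/\sqrt n\to a\in[0,\infty)$. Then*

$$\sqrt n(\widetilde u-\theta)\Rightarrow\mathsf N(ab,V),\qquad\widehat V\xrightarrow{\mathbb P}V,$$

$$\mathbb P(\theta\in\mathcal C)\to G_{p,\,a^2b^\top V^{-1}b}(\chi^2_{p,1-\beta}),\qquad\mathbb P(\theta_w\in\mathcal C)\to1-\beta.$$

*(b) For checked initialization with any starts and any selection rule, a fit is accepted with probability tending to one, and*

$$\sqrt n(\widetilde u-\theta)\Rightarrow\mathsf N(0,V),\qquad\mathbb P(\theta\in\mathcal C)\to1-\beta.$$

Part (a) is the original Theorem 3 without its standing assumption $0<\min_\pm\|\theta_{\mathsf S}\pm\theta\|<1/8$. Part (b) is the original Theorem 4. The source noise may have infinite variance in (a), and nothing is assumed about the source in (b).

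### 4.3 Comparison with the original argument

Table 1 lists the steps that change. We retain the original paper's coefficientwise law of large numbers, score decomposition, source score envelope and final Wald calculation.

Table 1: Steps of the coverage proof. Numbers in the middle column refer to the original paper.

| Task | Original argument | Present argument |
|---|---|---|
| Obtain curvature | Bounds on a ball of radius $1/6$ (Proposition 17) | Eigenvalues of $H$ |
| Reach the tolerance | Construct a root, contract toward it, convert to gradient size (Theorem 5, Proposition 19) | Lemma 1 |
| Locate accepted fits | Inequality with explicit constants (Lemma 3) | A limit point, in Lemma 2 |
| Expand the estimate | Expand the root, then compare the estimate with it | Identity (1), in Lemma 2 |
| Expand $\theta_w$ | Closed-form eigenvalues and eigenvector (Proposition 20) | Lemma 2 again |
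| Treat both procedures | Separate proofs (Sections H and K.2) | One proof |

## 5 Discussion and Limitations

Both coverage limits follow once the reported estimate is bounded and has a positive semidefinite Hessian and a gradient of order $o(n^{-1/2})$. The algorithm matters only because it produces such a point. Like the original statements, Theorem 2 is asymptotic in fixed dimension. Our argument does not yield the explicit radii that the original proofs obtain along the way.

The substantial simplification is in Theorem 2. Our proof of Theorem 1 shortens the original one, but it is a form of the classical fixed-point argument and we claim no new method there. The remaining theorem in the original main text, on entry probabilities, is already an immediate use of the triangle inequality. We do not revisit sparse recovery, the Gaussian risk comparison, or source samples larger than square-root order.

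## SUPPLEMENTARY MATERIALS

## A Proofs for Gradient Updates and Local Equivalence

Both arguments in this section are deterministic applications of (1).

### A.1 Proof of Lemma 1

*Proof.* Put $q=1-\mu/\Lambda$. Suppose that $u_0,\dots,u_t$ lie in the ball and satisfy the gradient bound. Then

$$\|u_{t+1}-u_0\|\le\frac\gamma\Lambda\sum_{k=0}^tq^k\le\frac\gamma\mu,$$

so $u_{t+1}$ lies in the ball. By (1),

$$\nabla f(u_{t+1})=\{I-A_f(u_{t+1},u_t)/\Lambda\}\nabla f(u_t).$$

The symmetric matrix in braces has eigenvalues in $[0,q]$, which closes the induction. The step lengths are summable, so the iterates converge, and the gradient vanishes at their limit. □

### A.2 Proof of Theorem 1

*Proof.* On the event (2), $m_nI\preceq\nabla^2f_n\preceq L_nI$ on $\mathbb B_R$. Put $\rho=\|S_n\|/m_n\le2\|S_n\|/m$, so that $r+2\rho\le R$. Lemma 1 with $u_0=\theta$ gives a stationary point $\widehat\theta\in\mathbb B_\rho$. By (1),

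$$\nabla f_n(x)=A_x(x-\widehat\theta),\qquad m_nI\preceq A_x=A_{f_n}(x,\widehat\theta)\preceq L_nI,\qquad x\in\mathbb B_R.$$

Since $A_x$ is invertible, there is no other stationary point. An update multiplies $x-\widehat\theta$ by $I-\alpha A_x$, whose norm is at most $\kappa_n$. The ball of radius $r+\rho$ about $\widehat\theta$ lies in $\mathbb B_R$, so it is mapped into itself. It also contains $\mathbb B_r$, which proves the containment and contraction claims.

Taking $x=\theta$ gives

$$\widehat\theta-\theta+H^{-1}S_n=H^{-1}(H-A_\theta)(\widehat\theta-\theta).$$

By Condition 1, the right side has norm at most $m^{-1}(\Delta_n+M\rho/2)\rho$. Add $\|\theta^t(u)-\widehat\theta\|\le\kappa_n^t(r+\rho)$ and use $\rho\le2\|S_n\|/m$. □

## B Proofs for Phase-Retrieval Coverage

### B.1 Nearly stationary points

For polynomials of bounded degree, convergence of the nonconstant coefficients implies uniform convergence of gradients and Hessians on bounded sets. Lemma 2 uses this fact to locate and expand a nearly stationary point. We apply it to both $F_N$ and $Q_w$.

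**Lemma 2.** *Let $f_k$ be polynomials of degree at most four whose nonconstant coefficients converge to those of $Q_{\mathsf T}$. Let $x_k$ be a bounded sequence with $x_k^\top\theta\ge0$, $\nabla f_k(x_k)\to0$ and $\nabla^2f_k(x_k)\succeq0$. Then $x_k\to\theta$ and*

$$x_k-\theta=\{H^{-1}+o(1)\}\{\nabla f_k(x_k)-\nabla f_k(\theta)\}.$$

*Proof.* Let $x$ be a limit point and put $c=x^\top\theta\ge0$. Then $\nabla Q_{\mathsf T}(x)=0$ and $\theta^\top\nabla^2Q_{\mathsf T}(x)\theta\ge0$. By (4), these read

$$(3\|x\|^2-1)x=2c\theta,\qquad\|x\|^2+2c^2\ge1.$$

If $c=0$, the inequality gives $\|x\|\ge1$, which contradicts the equation. Hence $c>0$. The equation then forces $x=c\theta$ and $3c^2-1=2$, so $x=\theta$. Therefore $x_k\to\theta$ and $A_{f_k}(x_k,\theta)\to H$. Inverting this matrix in (1) gives the expansion. □

### B.2 Proof of Theorem 2

*Proof.* We prove the two parts together. In part (b), set $w=a=0$ and omit all source terms.

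The nonconstant coefficients of $\ell$, the entries of $YXX^\top$, and $Y$ are integrable in both studies. Since $w\to0$, the law of large numbers gives, in probability,

$$\text{nonconstant coefficients of }F_N\to\text{those of }Q_{\mathsf T},\qquad\widehat M\to I+2\theta\theta^\top,\qquad\overline Y\to1. \tag{5}$$

It suffices to prove the conclusions along a further subsequence of any given subsequence. We may therefore assume that (5) holds almost surely.

*Step 1: The estimate passes the check.* Fix an outcome on which (5) holds. The inequality $v^\top\widehat Mv\ge\theta^\top\widehat M\theta$ gives $1+2(v^\top\theta)^2\ge3-o(1)$, so $(v^\top\theta)^2\to1$. Because $F_N$ is even, reversing the sign of a start reverses every iterate. It leaves the stopping time, the check, $\widehat V$ and $\mathcal C$ unchanged. We may thus assume that the spectral start satisfies $u_0\to\theta$.

Now $\gamma=\|\nabla F_N(u_0)\|\to0$, so the ball of radius $\gamma$ about $u_0$ shrinks to $\theta$. The eigenvalues of $H$ lie in $[2,6]$. For large $n$ we therefore have $\gamma\le1$, and every point $u$ of this ball satisfies

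$$\|u\|\le2,\qquad I\preceq\nabla^2F_N(u)\preceq8I.$$

Apply Lemma 1 with $\mu=1$ and $\Lambda=8$. The iterates stay in the ball, and the gradient norm at time $t_N$ is at most

$$(7/8)^{t_N}\le e^{-t_N/8}\le(N+1)^{-8}\le e_N.$$

Hence the spectral fit passes (3) for all large $n$. In part (a) it is the reported estimate. In part (b) it is reported unless another passing fit is selected. In both cases $\widetilde u$ passes (3) for all large $n$, which also proves the acceptance claim.

*Step 2: The limiting distribution.* Lemma 2 applies to $F_N$ and $\widetilde u$. Since $\sqrt n\,e_N\to0$, it gives, almost surely,

$$\widetilde u\to\theta,\qquad\sqrt n(\widetilde u-\theta)=-\{H^{-1}+o(1)\}\{\sqrt n\,\nabla F_N(\theta)+o(1)\}.$$

The target score at $\theta$ is $-\varepsilon_{\mathsf T}(X^\top\theta)X$. It has mean zero and covariance $\nu^2(I+2\theta\theta^\top)=\nu^2H/2$. The source score at $\theta$ is integrable with mean $\nabla Q_{\mathsf S}(\theta)$, and $\sqrt n\,w\to a$. The central limit theorem for the target and the law of large numbers for the source give

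$$\sqrt n\,\nabla F_N(\theta)=(1-w)\sqrt n\,\overline g_{\mathsf T}(\theta)+\sqrt n\,w\,\overline g_{\mathsf S}(\theta)\Rightarrow\mathsf N\{a\nabla Q_{\mathsf S}(\theta),\nu^2H/2\}.$$

By Slutsky's theorem, $\sqrt n(\widetilde u-\theta)\Rightarrow\mathsf N(ab,V)$.

*Step 3: The covariance estimate.* In the target study, $\ell(u)$, $g(u)$ and $g(u)g(u)^\top$ are polynomials in $u$. Their coefficients are integrable because $\nu^2<\infty$. As $\widetilde u\to\theta$, their target averages at $\widetilde u$ converge in probability to $\nu^2/4$, $0$ and $\nu^2H/2$. This gives $\widehat V\xrightarrow{\mathbb P}V$ in part (b).

In part (a), the same limits show that the target term of $\widehat\Sigma$ tends to $\nu^2H/2$, and (5) gives $\widehat H\to H$. The source term of $\widehat\Sigma$ is positive semidefinite. When $\|\widehat u\|\le2$, its trace is at most $N^{-1}\sum_iJ_i^2$, where

$$J_i=\sup_{\|u\|\le2}\|g_{\mathsf S,i}(u)\|\le8\|X_{\mathsf S,i}\|^4+2|Y_{\mathsf S,i}|\,\|X_{\mathsf S,i}\|^2$$

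is integrable. For $K>0$ we have $J_i\le K+(J_i-K)_+$. The triangle inequality then gives $(\sum_iJ_i^2)^{1/2}\le K\sqrt{n_{\mathsf S}}+\sum_i(J_i-K)_+$. Hence

$$\mathbb E\Big[\Big(\frac1N\sum_iJ_i^2\Big)^{1/2}\Big]\le K\sqrt w+\frac{n_{\mathsf S}}{\sqrt N}\,\mathbb E(J_1-K)_+\longrightarrow a\,\mathbb E(J_1-K)_+.$$

Letting $K\to\infty$ shows that the source term vanishes in probability. Thus $\widehat V\xrightarrow{\mathbb P}H^{-1}(\nu^2H/2)H^{-1}=V$.

*Step 4: Coverage.* As a minimizer, $\theta_w$ satisfies $\nabla Q_w(\theta_w)=0$ and $\nabla^2Q_w(\theta_w)\succeq0$. It has norm at most one, because (4) gives

$$0=\theta_w^\top\nabla Q_w(\theta_w)\ge3\|\theta_w\|^4-3\|\theta_w\|^2.$$

Apply Lemma 2 to $Q_w$ and $\theta_w$. Since $\nabla Q_w(\theta)=w\nabla Q_{\mathsf S}(\theta)$, we obtain $\sqrt n(\theta_w-\theta)\to ab$.

By Steps 1 and 3, the exceptional definitions of $\mathcal C$ apply with probability tending to zero. Let $x_n$ be deterministic with $\sqrt n(x_n-\theta)\to h$. Since $N/n\to1$, Steps 2 and 3 show that $N(x_n-\widetilde u)^\top\widehat V^{-1}(x_n-\widetilde u)$ has the continuous limiting distribution function $G_{p,\lambda}$, where

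$$\lambda=(ab-h)^\top V^{-1}(ab-h).$$

The statistic for the opposite sign diverges in probability, because $x_n+\widetilde u\to2\theta$. Therefore

$$\mathbb P(x_n\in\mathcal C)\to G_{p,\lambda}(\chi^2_{p,1-\beta}).$$

Taking $x_n=\theta$ gives $\lambda=a^2b^\top V^{-1}b$, which is zero in part (b). Taking $x_n=\theta_w$ gives $\lambda=0$. These are the three stated coverage limits. □
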